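# Harmonically confined particles with arbitrary pair repulsion: power-law scaling allows only the Riesz profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-temperature density of a one-dimensional Riesz gas in a harmonic trap is proportional to $(R^2-|y|^2)_+^\gamma$ with $\gamma\le1$. We ask whether another repulsive interaction can give another shape. Take $N$ classical particles in an isotropic harmonic trap in $d$ dimensions, with any $N$-independent pair potential that is a nonincreasing, nonconstant and subquadratic function of distance. Suppose that at low temperature the empirical density converges, with bounded second moment, to a nonrandom and nondegenerate profile on a length scale $N^\alpha$, $\alpha>0$, possibly with slowly varying corrections. We prove that then $\alpha\ge1/(d+2)$, and that the profile is the one above with $\gamma=(1/\alpha-d)/2$, or a uniform spherical shell if $\gamma\le-1$. The assumption on the length scale cannot be relaxed to two-sided power bounds: we give a potential on the line, comparable to a Riesz potential, whose ground state occupies just two points for every $N\ge2$. With no assumption on the length scale, every symmetric, compactly supported profile on the line is a limit of ground states.

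*Introduction:* Consider $N$ classical particles in $\mathbb R^d$ with energy

$$E_N(x)=\frac12\sum_{i=1}^N|x_i|^2+\sum_{i<j}V(r_{ij}),\qquad r_{ij}=|x_i-x_j|,\tag{1}$$

distributed with the weight $e^{-\beta E_N}/Z_N$. For the Riesz potential $V(r)=J\,\mathrm{sgn}(k)\,r^{-k}$ on the line, Agarwal *et al.* [1] started from the ansatz that the cloud keeps a fixed shape while its size grows as $N^\alpha$. They found the shape $(R^2-y^2)_+^\gamma$, with

$$(\alpha,\gamma)=\begin{cases}\left(\frac1{k+2},\ \frac{k+1}2\right),&-2<k<1,\\[2pt] \left(\frac k{k+2},\ \frac1k\right),&k>1.\end{cases}$$

At $k=1$ one has $\gamma=1$, and the size is $(N\ln N)^{1/3}$. The first line comes from a nonlocal field theory and the second from a local one. Yet both satisfy $1/\alpha=1+2\gamma$, and neither goes beyond $\gamma=1$. The best known instance is the semicircle shared by the log-gas and the Calogero–Moser model. How much longer does this list become if $V$ may be any repulsive potential?

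Earlier work mostly starts from an interaction and computes its profile. Riesz gases with $k>d$ were treated rigorously in Refs. [2,3]. For $k<d$ one obtains a mean-field problem (see e.g. [4]), whose minimizers in a harmonic trap are now known in all dimensions [5–7]. Nonhomogeneous, convex, short-range potentials on the line are studied in Ref. [8]. Ref. [9] solves a different inverse problem, in which the Riesz interaction is fixed and the trap is sought. Closest in spirit is the work of Hardin, Saff and Vlasiuk [10]. They derive a local power-law functional for short-range interactions whose minimal energy is regularly varying and has asymptotics on every cube. None of these works covers a general $V$, for which long and short distances may contribute at the same order and a limiting field theory need not exist.

In this Letter we show that, within the scaling ansatz, the list is already complete. We call $V:[0,\infty)\to\mathbb R\cup\{+\infty\}$ *repulsive* if it is nonincreasing, is not constant on $(0,\infty)$, and satisfies $V(r)/r^2\to0$ as $r\to\infty$. The last condition ensures confinement. Hard cores, jumps, nonconvexity, and nonintegrable singularities or tails are all allowed. The potential does not depend on $N$.

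The inverse temperature $\beta_N\in(0,\infty]$ may depend on $N$, and $\beta_N=\infty$ stands for a chosen ground state. Given lengths $L_N>0$, put

$$\mu_N=\frac1N\sum_i\delta_{x_i/L_N},\qquad m(\mu)=\int|y|^2d\mu .$$

The scaling ansatz consists of three hypotheses.

- **(H1)** $L_N$ is regularly varying with index $\alpha>0$, that is, $L_{\lfloor\theta N\rfloor}/L_N\to\theta^\alpha$ for all $\theta>0$.
- **(H2)** $\mu_N$ converges weakly, in probability, to a nonrandom probability measure $\rho\ne\delta_0$, and the thermal averages $\langle m(\mu_N)\rangle$ are bounded.
- **(H3)** $\beta_NL_N^2\to\infty$.

Hypothesis (H1) allows logarithmic corrections. Hypothesis (H3) is the low-temperature condition of Ref. [1], and it holds at any fixed $\beta$.

**Theorem 1.** *Let $V$ be repulsive and assume (H1)–(H3). Then*

$$\alpha\ge\frac1{d+2},\qquad\text{that is,}\qquad\gamma:=\frac12\Big(\frac1\alpha-d\Big)\le1 .\tag{2}$$

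*Moreover, for some $R>0$,*

$$\rho\propto\begin{cases}(R^2-|y|^2)^\gamma\,\mathbf 1_{|y|<R}\,dy,&\gamma>-1,\\ \text{surface measure on }\{|y|=R\},&\gamma\le-1.\end{cases}\tag{3}$$

The shell can occur only for $d\ge3$. From now on we set

$$k=\frac1\alpha-2 .$$

Then (2) reads $-2<k\le d$, and (3) is the profile of the Riesz gas with that exponent. On the line the possibilities are $\alpha\ge1/3$ and $-1/2<\gamma\le1$, exactly those of Ref. [1]. Under the ansatz, no repulsive potential produces a Gaussian tail, an asymmetric cloud, or a density that vanishes faster than linearly at the edge. For $d=1$, convex $V$ and finite $\beta_N$, the convergence in (H2) need only be assumed for the average density $\langle\mu_N\rangle$ (Supplementary Material, Sec. I).

Like the classification of stable laws, the theorem identifies the possible limits without asserting that a limit exists. For stable laws, regular variation of the normalization is automatic. Here it is not, and the conclusion can fail without it.

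**Theorem 2.** *Let $d=1$.*

*(a) Let $V(0)=0$ and $V(r)=-6^j$ for $3^j\le r<3^{j+1}$, $j\in\mathbb Z$. For $N\ge2$ let $n$ be the integer with $(3/2)^{n-1}<5N/4<(3/2)^n$. Every ground state has $\lfloor N/2\rfloor$ particles at one point and the others at a second point, at distance $L_N=3^n$.*

*(b) For every symmetric, compactly supported probability measure $\rho$, there are a repulsive $V$ and lengths $L_N$ such that ground states exist and $\mu_N\to\rho$ for every sequence of ground states.*

The potential in (a) is within a factor 6 of the Riesz potential with $k=-\log_36$. The size obeys $(5N/4)^\alpha<L_N<3(5N/4)^\alpha$ with the Riesz exponent $\alpha=1/(k+2)$. Nevertheless the profile consists of two atoms. Thus (H1) cannot be replaced by $cN^\alpha\le L_N\le CN^\alpha$.

*The effective energy:* Although the field theory may keep changing with $N$, the same $\rho$ is optimal for all large $N$. The inequalities expressing this optimality can therefore be averaged over $\ln N$. The average is scale covariant, which forces both its long-distance part and its short-distance part to be pure powers.

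Let $v(r)=(r^{-k}-1)/k$, with $v(r)=-\ln r$ if $k=0$, and define

$$I(\mu)=\iint v(|y-y'|)\,d\mu\,d\mu,\qquad H(\mu)=\int\mu(y)^{1+1/\gamma}dy .$$

We use $H$ only when $\gamma>0$, and set $H(\mu)=\infty$ if $\mu$ has a singular part. Terms with a vanishing coefficient are always omitted. The following is proved in the Supplementary Material.

**Proposition.** *Under the assumptions of Theorem 1, the bound (2) holds. There are constants $a,b\ge0$, with $a=0$ if $\gamma=1$ and $b=0$ if $\gamma\le0$, such that*

$$\Sigma[\rho]\le\Sigma[\psi],\qquad\Sigma=\frac12m+\frac a2I+bH,\tag{4}$$

*for every continuous, compactly supported probability density $\psi$. When $\gamma=0$ we require in addition that $\|\psi\|_\infty<\|\rho\|_\infty$, where $\|\rho\|_\infty=\infty$ if $\rho$ has a singular part.*

*Minimization:* The averaging does not determine $a$ and $b$. We do not need them, because the local and the nonlocal theory select the same shape. This is the coincidence visible in the results of Ref. [1].

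Let $\sigma$ be the probability measure (3), with $R$ chosen so that $m(\sigma)=m(\rho)$. Suppose that $\rho\ne\sigma$. We have three comparisons.

(i) *If $\gamma<1$, then $I(\sigma)<I(\rho)$.* For $-2<k<d$, Theorems 1 and 2 of Ref. [7] state that the probability measures minimizing $\iint[\frac12|y-y'|^2+v(|y-y'|)]\,d\mu\,d\mu$ are exactly the translates of one dilate of $\sigma$. That dilate is therefore the unique minimizer of $m+I$. A common dilation of $\rho$ and $\sigma$ preserves the order of their energies $I$, since $v(\lambda r)=\lambda^{-k}v(r)+v(\lambda)$. The claim follows.

(ii) *If $\gamma>0$, then $H(\sigma)<H(\rho)$.* We may assume $H(\rho)<\infty$. Strict convexity gives, for some $c>0$,

$$H(\rho)-H(\sigma)>c\int(R^2-|y|^2)_+(\rho-\sigma)\ge c\int(R^2-|y|^2)(\rho-\sigma)=0 .$$

(iii) *If $\gamma=0$, then $\|\sigma\|_\infty<\|\rho\|_\infty$.* Otherwise $(R^2-|y|^2)(\rho-\sigma)$ would be nonpositive with zero integral, forcing $\rho=\sigma$.

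If $a+b>0$, then (i) and (ii) give $\Sigma[\sigma]<\Sigma[\rho]$. If $a=b=0$, the same holds after a slight contraction of $\sigma$, which preserves (iii).

Now convolve $\sigma$ with a narrow, smooth, compactly supported probability density. This changes $m$ arbitrarily little. It does not increase $I$, $H$ or $\|\cdot\|_\infty$, since these are translation invariant and convex. (For $I$ this is the conditional positive definiteness of $v$ for $-2<k<d$.) The resulting density $\psi$ violates (4). Hence $\rho=\sigma$, and Theorem 1 is proved. ∎

*A staircase with two occupied points:* Both parts of Theorem 2 use the identity

$$E_N=\frac N2\bar x^2+\sum_{i<j}w_N(r_{ij}),\qquad w_N(r)=\frac{r^2}{2N}+V(r),\tag{5}$$

where $\bar x$ is the center of mass. For (a), note that $5N/4$ is never a power of $3/2$, so $n$ is well defined. Put $g=2N(2/3)^n\in(\frac{16}{15},\frac85)$ and

$$W(t)=2N\,9^{-n}w_N(3^nt)=t^2-g\,6^j\qquad(3^j\le t<3^{j+1}).$$

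We use a bound of linear-programming type. Let $\Lambda(t)=\mathrm{dist}(t,2\mathbb Z)$ and

$$S(t)=q\Lambda(t)+p\Lambda(3t),\qquad p=\frac g6-\frac19\in\Big(0,\frac7{45}\Big),\qquad q=\frac{5g}6-\frac89\in\Big(0,\frac49\Big).$$

Then $p+q=g-1=-W(1)$. We claim that $W+S\ge0$, with equality only at $t=0$ and $t=1$. Let $3^j\le t<3^{j+1}$.

- If $j\ge0$, then $S(3^j)=g-1$. The values $W(3^j)=9^j-g6^j$ increase strictly from $W(1)$, because $5g<8$. On each step $W$ has slope at least 2, while $S$ has Lipschitz constant $q+3p<1$.
- If $j=-1$, then $W(t)\ge-p+\frac23(t-\frac13)$ and $S(t)>p-3p(t-\frac13)$, with $3p<\frac23$.
- If $j\le-2$, then $S(t)>3pt\ge3^j(\frac g2-\frac13)$ and $-W(t)\le3^j(g2^j-3^j)$. This suffices, because $g>1$ and $\frac12-2^j\ge\frac13-3^j>0$.

This proves the claim.

Color each $z\in\mathbb R$ by the parity of $\lfloor z+\zeta\rfloor$, with $\zeta$ uniform on $[0,2]$. Two points at distance $t$ get different colors with probability $\Lambda(t)$. At most $\lfloor N^2/4\rfloor$ pairs can have different colors, so $\sum_{i<j}\Lambda(|z_i-z_j|)\le\lfloor N^2/4\rfloor$ for any $N$ points. With $t_{ij}=3^{-n}r_{ij}$ we obtain

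$$\sum_{i<j}W(t_{ij})\ge-\sum_{i<j}S(t_{ij})\ge W(1)\lfloor N^2/4\rfloor .$$

Equality holds exactly when all $t_{ij}$ lie in $\{0,1\}$ and $\lfloor N^2/4\rfloor$ of them equal 1. On the line these are the configurations described in (a). ∎

*A staircase with a prescribed profile:* For each $N\ge2$ choose $z_1^N,\dots,z_N^N$ in a fixed bounded interval, linearly independent over $\mathbb Q$, with empirical measure tending to $\rho$. Let $\mathcal D_N=\{L_N|z_i^N-z_j^N|:i<j\}$, and set

$$V(r)=-\frac{r^2}{2N}-h_N\qquad(r\in\mathcal D_N).$$

The parameters are chosen inductively. First take $h_N>0$ larger than $|V|$ on all the earlier sets. Then take $L_N$ so large that $\mathcal D_N$ lies to the right of those sets and of the point $N$, and that $h_N<r^2/[2N(N-1)]$ on $\mathcal D_N$. Extend $V$ to a right-continuous step function that vanishes before the first step. It is nonincreasing, and $|V(r)|<r^2/[2(N-1)]$ on $\mathcal D_N$, so it is repulsive.

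The function $w_N$ in (5) equals $-h_N$ on $\mathcal D_N$. It exceeds $-h_N$ to the left of $\mathcal D_N$, is positive on $\mathcal D_M$ for $M>N$, and increases strictly between steps. The ground states are therefore the centered configurations all of whose distances lie in $\mathcal D_N$.

Translate one particle of such a configuration to the origin. The others then sit at points $L_N(z_i^N-z_j^N)$, labeled by $N-1$ distinct ordered pairs $(i,j)$ with $i\neq j$. By linear independence, two of these points are at a distance in $\mathcal D_N$ only if their labels share the first index or share the second. It follows that all labels share the first index, or all share the second. The configuration is thus a translate of $\pm L_Nz^N$. Since $\rho$ is symmetric, (b) follows. ∎

*Conclusions:* Under (H1)–(H3), the growth exponent of a harmonically trapped repulsive gas determines its shape, and the Riesz gases account for every possibility. Theorem 2 shows that the shape is no longer constrained in this way when (H1) is dropped.

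The harmonic trap is also essential. On the line, in a trap $|x|^s$ with $s>1$, the log-gas and the Riesz gas of exponent $s/(s-1)$ both have size $N^{1/s}$. The first has the Ullman density, with square-root edges [11]. The second has density proportional to $(R^s-|y|^s)_+^{1-1/s}$ [2,3]. These agree only for $s=2$.

We do not know whether (H1) is automatic for convex $V$. We also do not know whether convergence of the average density suffices in (H2) for general $V$ and $d$.

---

## Supplementary Material

We prove the Proposition. We write $L=L_N$ and $s\vee t=\max(s,t)$, and take $N$ large throughout. By (H1), the function $x\mapsto L_{\lfloor x\rfloor}$ is regularly varying, $L_N\to\infty$ and $L_{N+1}/L_N\to1$. We also have Potter's bound

$$L_n/L_N\le2\max\{(n/N)^{2\alpha},(n/N)^{\alpha/2}\}\tag{6}$$

for all large $n$ and $N$ (Ref. [12], Theorems 1.9.5, 1.5.2 and 1.5.6).

### I. Removing the temperature

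Let $E_N^M$ be the infimum of $E_N$ over configurations with $\sum_i|x_i|^2\le M^2NL^2$. Fix $A\ge1$ such that $m(\mu_N)\le A^2$ with probability at least $1/2$. We show that there are deterministic configurations $X^N$ of finite energy for which

$$\mu_N\to\rho,\qquad m(\mu_N)\le A^2,\qquad E_N(X^N)\le E_N^M+o(NL^2)\quad\text{for every }M.\tag{7}$$

Only finite $\beta_N$ needs an argument. Fix $M$, a number $\tau\in(0,1)$, and a configuration $x$ admissible for $E_N^M$. For $z\in[0,\tau L]^{dN}$, let $\pi$ be the first permutation, in some fixed order, that maximizes $\sum_iz_i\cdot x_{\pi(i)}$. Put $T(z)=z+x_\pi$, where $x_\pi$ is the relabeled configuration.

As is familiar from optimal transport, maximality gives

$$(z_i-z_j)\cdot(x_{\pi(i)}-x_{\pi(j)})\ge0,\qquad(z-z')\cdot(x_\pi-x_{\pi'})\ge0,$$

where $\pi'$ belongs to $z'$. By the first inequality, no distance in $T(z)$ is shorter than the corresponding distance in $x_\pi$. Hence $E_N(T(z))\le E_N(x)+C_M\tau NL^2$. By the second, $T$ is injective. Being a piecewise translation, it preserves volume, and so

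$$Z_N\ge(\tau L)^{dN}\exp[-\beta_N(E_N^M+C_M\tau NL^2)].$$

The set $\{m(\mu_N)\le A^2\}$ is a ball of volume at most $(CL)^{dN}$. The part of it where $E_N>E_N^M+(C_M+1)\tau NL^2$ therefore has probability at most

$$(C/\tau)^{dN}e^{-\tau\beta_NNL^2},$$

which tends to zero by (H3). Hypothesis (H2) and a diagonal choice with $M\to\infty$, $\tau\to0$ give (7).

We can also justify here the remark on the average density. If $d=1$ and $V$ is convex, then $E_N-\frac12\sum_ix_i^2$ is convex on $\{x_1<\dots<x_N\}$. The Brascamp–Lieb inequality [13] gives $\mathrm{Var}\,F\le\beta_N^{-1}\langle|\nabla F|^2\rangle$. For a smooth test function $\varphi$, the variance of $\int\varphi\,d\mu_N$ is then at most $\|\varphi'\|_\infty^2/(\beta_NNL^2)\to0$. Convergence of $\langle\mu_N\rangle$ thus implies convergence in probability.

From now on $\mu_N$ and $r_{ij}$ refer to $X^N$.

### II. A priori bounds

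For a length $\xi$ with $V(\xi)<\infty$, let $V_\xi=(V-V(\xi))_+$. This potential is nonnegative and vanishes for $r\ge\xi$. We claim that, for each fixed $D\ge1$,

$$\sum_{i<j}V_{DL}(r_{ij})\le C_DNL^2.\tag{8}$$

Tile space by cubes of side $\xi=DL$, and let $c_i$ be the center of the cube containing $x_i$. With independent fair signs $s_i$ and a fixed unit vector $e$, set

$$x_i'=x_i+4\sqrt d\,c_i+\sqrt d\,\xi s_ie .$$

Two particles in the same cube keep their distance if their signs agree. If the signs differ, the new distance is at least $\sqrt d\,\xi\ge r_{ij}\vee\xi$. For particles in different cubes, the new distance is at least

$$(1+4\sqrt d)|c_i-c_j|-3\sqrt d\,\xi\ge(1+\sqrt d)|c_i-c_j|\ge r_{ij}\vee\xi .$$

Some choice of signs therefore lowers the interaction energy by at least $\frac12\sum_{i<j}V_\xi(r_{ij})$. Since $\sum_i|x_i'|^2\le C_DNL^2$, Eq. (7) gives (8).

#### A. The bound on the exponent

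Choose $0<r_0<r_1$ with $V(r_0)>V(r_1)$. For large $N$ we then have $V_L\ge c>0$ on $[0,r_0]$. At least $3N/4$ particles lie within $2AL$ of the origin. Divide this ball into at most $CL^d$ cells of diameter at most $r_0$. By the Cauchy–Schwarz inequality, at least $cN^2/L^d-N/2$ pairs share a cell. Equation (8) now gives $N\le CL^{d+2}$. This proves (2).

#### B. The rescaled potential

Define the nonincreasing function

$$K_N(r)=\frac N{L^2}\,[V(Lr)-V(L)].$$

At least $N^2/5$ pairs are at distance at most $4AL$. Hence (8), with $D=16A$, gives

$$V(4AL_N)-V(16AL_N)\le CL_N^2/N .$$

Every large $\xi$ satisfies $4AL_n\le\xi\le8AL_n$ for some large $n$, and then $V(\xi)-V(2\xi)\le C\xi^2/n$. Take $\xi=rL_N$ and bound $N/n$ by (6). Whenever $N$ and $rL_N$ are large, this gives

$$K_N(r)-K_N(2r)\le Cr^2\max\{r^{-1/(2\alpha)},r^{-2/\alpha}\}.$$

Now sum over dyadic scales, starting from $K_N(1)=0$. We find that $K_N(r)$ stays bounded as $N\to\infty$ for each fixed $r>0$. We also find, uniformly for large $N$,

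$$-Cr^\omega\le K_N(r)\le0\quad(r\ge1),\qquad\omega=\max\Big\{1,\,2-\frac1{2\alpha}\Big\}<2.\tag{9}$$

### III. Averaging over the number of particles

We regard sequences as functions of $t$ through $N=\lfloor e^t\rfloor$, and use the standard invariant mean

$$\mathsf M[u]=\operatorname{LIM}_{T\to\infty}\frac1T\int_T^{2T}u(t)\,dt .$$

Here LIM is the limit along a fixed free ultrafilter on the integers. On functions bounded for large $t$, this mean is linear, monotone and translation invariant, and lies between $\liminf u$ and $\limsup u$. For functions that are only bounded below, possibly with infinite values, put $\mathsf M[u]=\sup_C\mathsf M[\min(u,C)]$. The extension remains additive, positively homogeneous, monotone and translation invariant.

Fix $\theta>0$ and write $N'=\lfloor\theta e^t\rfloor$, $L'=L_{N'}$ and $\lambda=\theta^\alpha$. Then $N'/N\to\theta$ and $L'/L\to\lambda$. Replacing $N$ by $N'$ does not change a mean.

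#### A. Long distances

Let $K(r)=\mathsf M[K_N(r)]$. We have the exact identity

$$K_{N'}(r)-K_{N'}(s)=\frac{N'L^2}{NL'^2}\,[K_N(rL'/L)-K_N(sL'/L)],$$

whose prefactor tends to $\lambda^k$. By monotonicity,

$$K(r)-K(s)=\lambda^k[K(\lambda r)-K(\lambda s)]$$

whenever $K$ is continuous at $\lambda r$ and $\lambda s$. The locally finite positive measure $-r^k\,dK(r)$ on $(0,\infty)$ is thus invariant under all dilations. It must equal $a\,dr/r$ for some $a\ge0$. Since $K(1)=0$,

$$\mathsf M[K_N(r)]=a\,v(r).\tag{10}$$

It follows that, for every $\varepsilon>0$,

$$\mathsf M\Big[\iint K_N(|y-y'|\vee\varepsilon)\,d\mu_Nd\mu_N\Big]=a\iint v(|y-y'|\vee\varepsilon)\,d\rho\,d\rho .\tag{11}$$

Indeed, by (9) and the bound on second moments, distances above $D$ contribute $O(D^{\omega-2})$. On $[0,D]$, bound $K_N(r\vee\varepsilon)$ above and below by the step functions of a fixed finite partition. Choose the nonzero partition points so that they are not atoms of the law of $|y-y'|$ under $\rho\otimes\rho$. Apply (10) to these finite sums, refine the partition, and let $D\to\infty$.

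#### B. Short distances

For $n>0$, let $U(\xi,\ell,n)$ be the infimum of the $V_\xi$-energy *per particle* of $\lceil n\rceil$ particles in a closed cube of side $\ell$. It is nondecreasing in $\xi$ and nonincreasing in $\ell$. It is also nondecreasing in $n$, as one sees by deleting a particle at random.

Fix $\eta\in(0,1]$ and define

$$\Gamma(\delta,w)=\sup_{\varepsilon<\eta\delta,\ \delta'>\delta,\ w'<w}\mathsf M\big[L^{-2}U(\varepsilon L,\delta'L,w'N)\big]\in[0,\infty].$$

For any $\tau>1$ and large $t$, monotonicity gives

$$L'^{-2}U(\varepsilon L',\delta'L',w'N')\le\tau\lambda^{-2}L^{-2}\,U(\tau\lambda\varepsilon L,\ \lambda\delta'L/\tau,\ \tau\theta w'N),$$

and the reverse inequality holds with $1/\tau$ in place of $\tau$. The strict inequalities in the supremum absorb the factors $\tau$ as $\tau\downarrow1$. Hence $\Gamma(\lambda\delta,\theta w)=\lambda^2\Gamma(\delta,w)$.

Taking $\lambda=1/\delta$, we find the averaged energy per particle at density $s$ in a cell of side $\delta$:

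$$u_\delta(s):=\Gamma(\delta,s\delta^d)=\delta^2\,\Theta(s\delta^{-2\gamma}),\qquad\Theta=\Gamma(1,\cdot).\tag{12}$$

The function $\Theta$ is nondecreasing and depends on $\eta$. We set $u_\delta(0)=0$.

### IV. Bounds on the averaged energy

The decomposition into cells and corridors used below is the classical one for thermodynamic limits [14]; see also [3,10]. Put

$$\mathcal E_N=\frac{E_N-\binom N2V(L)}{NL^2}.$$

We have $V(r)=V(r\vee\varepsilon L)+V_{\varepsilon L}(r)$. For any configuration with rescaled empirical measure $\mu$, it follows that

$$\mathcal E_N=\frac12m(\mu)+\frac12\iint K_N(|y-y'|\vee\varepsilon)\,d\mu\,d\mu-\frac{K_N(\varepsilon)}{2N}+\frac1{NL^2}\sum_{i<j}V_{\varepsilon L}(|x_i-x_j|).\tag{13}$$

The third term tends to zero. Taking $\varepsilon=1$ and using (8) and (9), we see that $\mathcal E_N(X^N)$ is bounded. Let $\mathcal E^*$ be its mean.

#### A. Lower bound

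For each $\delta\in(0,1]$, choose a grid of cubes $Q$ of side $\delta$ whose faces carry no mass of $\rho$. Put $\rho_\delta(y)=\rho(Q)/\delta^d$ for $y\in Q$. If $0<w<\rho(Q)$, the cube $LQ$ eventually contains at least $wN$ particles of $X^N$.

Take $\varepsilon=\eta\delta$ in (13). In the last term, keep only the pairs inside each of finitely many cubes, and bound their energy below using $U$. Apply $\mathsf M$ and (11), let $w\uparrow\rho(Q)$ in each cube, and then include all cubes. The result is

$$\mathcal E^*\ge\frac12m(\rho)+\frac a2\iint v(|y-y'|\vee\eta\delta)\,d\rho\,d\rho+\int u_\delta(\rho_\delta)\,d\rho .\tag{14}$$

Since $v(r)\ge-r^2/2$, this implies

$$\int u_\delta(\rho_\delta)\,d\rho\le C\qquad\text{uniformly in }\eta,\delta\in(0,1].\tag{15}$$

As $\delta\downarrow0$, the double integral in (14) increases to $I(\rho)$. Hence $I(\rho)<\infty$ if $a>0$. The cell count of Sec. II A also gives $(\rho\otimes\rho)\{|y-y'|\le r\}\ge cr^d$ for $r\le1$. Thus $I(\rho)=\infty$ when $k=d$, and we conclude that $a=0$ if $\gamma=1$.

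#### B. Upper bound

Let $\psi$ be a continuous, compactly supported probability density, and let $\kappa>0$. We claim that, as $\delta\to0$ with $\eta$ and $\kappa$ fixed,

$$\mathcal E^*\le\frac{(1+2\eta)^2}2m(\psi)+\frac a2I(\psi)+\int u_\delta(\psi+\kappa)\,\psi\,dy+o(1).\tag{16}$$

For the finitely many grid cubes with $\psi(Q)>0$, choose integers $n_Q$ with sum $N$ and $n_Q/N\to\psi(Q)$. Let $c_Q$ be the center of $Q$, and put $\varepsilon=\eta\delta/2$. Place $n_Q$ particles in the cube of side $(1+\eta)\delta L$ centered at $(1+2\eta)Lc_Q$. Arrange them so that their $V_{\varepsilon L}$-energy per particle is at most its infimum plus 1. By (7), the mean of (13) for this configuration is at least $\mathcal E^*$.

The trap gives the first term of (16), up to $o(1)$.

Different cubes are at distance at least $\eta\delta L$, so they do not interact through $V_{\varepsilon L}$. For small $\delta$ we can choose $w_Q$ with $\psi(Q)<w_Q<\delta^d\inf_Q(\psi+\kappa)$. Eventually $n_Q\le w_QN$. By the definition of $\Gamma$, the last term of (13) then has mean at most $\int u_\delta(\psi+\kappa)\psi\,dy$.

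Finally, particles assigned to $Q$ and $Q'$ have rescaled distance at least $|c_Q-c_{Q'}|-2\sqrt d\,\delta$. This is at least $|y-y'|-3\sqrt d\,\delta$ for all $y\in Q$ and $y'\in Q'$. By (10), the second term of (13) has mean at most

$$\frac a2\iint v\big((|y-y'|-3\sqrt d\,\delta)\vee\varepsilon\big)\,\psi(y)\psi(y')\,dy\,dy'.$$

The argument of $v$ is bounded above and is at least $\eta|y-y'|/(12\sqrt d)$. For $k<d$, dominated convergence gives the limit $\frac a2I(\psi)$. For $k=d$ the term is absent, since $a=0$. This proves (16).

### V. The limit of small cells

Let $f$ be the density of the absolutely continuous part of $\rho$, redefined as $+\infty$ on a Lebesgue-null set carrying the singular part. For every $s>0$,

$$\liminf_{\delta\to0}\rho\{\rho_\delta>s\}\ge\rho\{f>s\}.\tag{17}$$

For the absolutely continuous part, this holds because the cell averages of $f$ converge to $f$ in $L^1$. For the singular part, let $F$ be a compact null set. Then $\rho(F\cap\{\rho_\delta\le s\})$ is at most $s$ times the volume of the cells meeting $F$, which tends to zero. Inner regularity completes the proof of (17).

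#### A. The case $\gamma>0$

By (12),

$$u_\delta(s)=s^{1/\gamma}B(s\delta^{-2\gamma}),\qquad B(w)=w^{-1/\gamma}\Theta(w).$$

The ball of radius $2A$ has $\rho$-mass at least $3/4$, and the cells meeting it have bounded total volume. Hence there is $s_*>0$ with $\rho\{\rho_\delta\ge s_*\}\ge1/2$ for all $\delta\le1$. By (15), $u_\delta(s_*)\le2C$. Thus $B$ is bounded on $[s_*,\infty)$, uniformly in $\eta$.

We now average a second time, over $\delta=e^{-t}$ with $t\in[T,2T]$. Choose a sequence $T\to\infty$ along which the average of $B(\delta^{-2\gamma})$ converges, and call the limit $b_\eta$. A fixed shift of $t$ does not affect this limit. The average of $u_\delta(s)$ therefore tends to $b_\eta s^{1/\gamma}$, boundedly for $s$ in compact subsets of $(0,\infty)$.

For levels $0=s_0<s_1<\dots<s_J$, monotonicity and (17) give

$$\int u_\delta(\rho_\delta)\,d\rho\ge\sum_{j=1}^J[u_\delta(s_j)-u_\delta(s_{j-1})]\,\rho\{f>s_j\}-o(1).$$

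Insert this in (14), average over $\delta$, and take the supremum over the levels. The last term becomes $b_\eta\int f^{1/\gamma}d\rho=b_\eta H(\rho)$. Averaging (16) in the same way, we obtain

$$\frac12m(\rho)+\frac a2I(\rho)+b_\eta H(\rho)\le\frac{(1+2\eta)^2}2m(\psi)+\frac a2I(\psi)+b_\eta\int(\psi+\kappa)^{1/\gamma}\psi\,dy .$$

Let $\kappa\to0$. Then let $\eta\to0$ along a sequence on which the bounded numbers $b_\eta$ converge to some $b$. Neither $a$ nor $b$ depends on $\psi$, and (4) follows.

#### B. The case $\gamma<0$

By (15), the nondecreasing function $\Theta$ is finite at some positive argument. Therefore $u_\delta(s)=\delta^2\Theta(s\delta^{2|\gamma|})\to0$ for every $s$. Drop the last term of (14), which is nonnegative. Let $\delta\to0$ in (14) and (16), and then let $\eta\to0$. This gives (4) with $b=0$.

#### C. The marginal case $\gamma=0$

Here $u_\delta(s)=\delta^2\Theta(s)$, and $\Theta$ may be infinite at high density, as it is for hard spheres. However, (15) and (17) show that $\Theta(s)<\infty$ for every $s<\|\rho\|_\infty$. If $\|\psi\|_\infty<\|\rho\|_\infty$, choose $\kappa$ with $\|\psi\|_\infty+\kappa<\|\rho\|_\infty$. The local term in (16) then tends to zero, and (4) follows with $b=0$ as in the previous case. This completes the proof of the Proposition. ∎
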